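# Optimization with many additional variables of small local rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jüttner, improving on Norton, Plotkin and Tardos, showed that if a linear program is solved by a linear algorithm in time $T$ with $q$ comparisons, then a fixed number $k$ of additional variables can be handled in time $O(Tq^k)$. We show that when the basic problem consists of independent blocks, the exponent is determined by a single block. Suppose that each block has a linear algorithm which also gives dual certificates, and that the additional columns have rank at most $r$ within each block, where $r$ is fixed. Then for arbitrary $k$ the problem reduces to small explicit linear programs in time $O(Tq^r(n\log q)^{O(r)})$. Here $n$ counts the blocks, the additional variables and the constraints on these variables alone. With the recent strongly polynomial algorithm for explicit linear programs, the whole problem is solved within the same bound. The analogous result holds for additional constraints.

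## 1 Introduction

A new combinatorial optimization problem is often an old one with some additional variables or constraints. Suppose that the algorithm for the old problem is *linear*, that is, it only adds the relevant input numbers, multiplies them by constants and compares them. Then Megiddo's parametric search [18] handles one additional variable. Norton, Plotkin and Tardos [20] extended this to any fixed number of variables (see also Cohen and Megiddo [6]), and Jüttner lowered their exponent by one.

**Theorem 1.1.** [16] *Let $\max\{cx: Ax\le b\}$ be solved for every $b$ by an algorithm linear in $b$, in time $T$ and with at most $q$ comparisons. If $B$ has a fixed number $k$ of columns, then $\max\{cx+dy: Ax+By\le b\}$ can be solved in time $O(Tq^k)$.*

The exponent comes from a recursion. Each comparison is resolved by a *comparing subroutine*, which solves the same problem on a hyperplane in the space of $y$. Parallelism in the basic algorithm reduces the number of recursive calls [1, 6], but not the depth of the recursion. For example, for $m$ independent blocks joined by $k$ constraints, Cslovjecsek, Eisenbrand, Hunkenschröder, Rohwedder and Weismantel [7] obtain the running time $2^{O(k^2)}m(T\log m)^{k+1}$.

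Other methods allow $k$ to grow, but depend on the numbers in the input. The ellipsoid method [14] depends on their length. The preprocessing of Frank and Tardos [12] removes this dependence for the objective, but not for additional rows. The oracle algorithm of [8] depends on a condition number, and the methods for separable convex problems in [4, 15] depend on the data and on the required accuracy.

For *explicitly given* programs a strongly polynomial algorithm was found by OpenAI in 2026; see the account of Li, Tang and Fang [17], who improved its running time.

**Theorem 1.2.** [17, Theorem 1] *An explicit linear program with real coefficients and at most $N$ variables and constraints can be solved deterministically with $O(N^{50})$ operations. The output is an optimal primal and dual pair, a certificate of unboundedness, or a Farkas certificate. On rational input all intermediate numbers have polynomial size.*

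This does not settle the matter, since in parametric search the basic problem is known only through its algorithm and may be exponentially large.

We ask whether the exponent must grow when there are many additional variables, but each block of the basic problem depends on only a few of them. Consider

$$\max\ dy+\sum_{j=1}^m c_jx_j \tag{1a}$$

$$A_jx_j+B_jy\le b_j,\quad x_j\ge0\qquad (j=1,\dots,m) \tag{1b}$$

$$Dy\le e, \tag{1c}$$

where $y\in\mathbb R^k$ and $D$ is an explicit matrix with $l$ rows. We call $\max_j\operatorname{rank}B_j$ the *local rank*. Even if it is 1, the additional columns together may have rank $\min(k,m)$, and the recursion above is then that deep. Our main result is that the exponent of $q$ can be taken to be the local rank.

**Theorem 1.3.** *Let $r$ be fixed and $\operatorname{rank}B_j\le r$ for all $j$. Suppose that for each $j$ there is an algorithm, linear in $b$, which for every $b$ returns optimal primal and dual solutions to $\max\{c_jx: A_jx\le b,\ x\ge0\}$ or a Farkas certificate of infeasibility, in time $T$ and with at most $q$ comparisons. Let $n=k+l+m$. Then in time*
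$$O\big(Tq^r(n\log q)^{O(r)}\big)$$
*we can find optimal primal and dual solutions to (1a)–(1c), or determine that the problem is infeasible or that it is unbounded.*

**Theorem 1.4.** *Let $r$ be fixed, and let $C_1,\dots,C_m$ be matrices with $k$ rows and rank at most $r$. Let $X_1,\dots,X_m$ be nonempty polyhedra. Suppose that for each $j$ there is an algorithm, linear in $c$, which for every $c$ returns a minimizer of $cx$ over $X_j$ or a recession direction $x$ of $X_j$ with $cx<0$, in time $T$ and with at most $q$ comparisons. Then*
$$\min\Big\{\sum_j c_jx_j:\ x_j\in X_j,\ \sum_j C_jx_j\le b\Big\} \tag{2}$$
*can be solved in time $O(Tq^r(n\log q)^{O(r)})$, where $n=k+m$.*

Apart from the rank condition, the coefficients joining the blocks are arbitrary real numbers, and there is no restriction on which blocks share variables.

Theorem 1.2 is used only to solve $O(mq^r)$ explicit programs of size $O((n\log q)^{O(r)})$. For fixed $n$ it is not needed, and we get $O(Tq^r\log^{O(r)}q)$ in place of $O(Tq^k)$. This improves on Theorem 1.1 as soon as $r<k$. When $r=k$, Theorem 1.1 is better, and for small $k$ the bound of [7] has a better dependence on $m$.

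The following problem has local rank 1.

**Coupled Matchings.** We are given $m$ graphs, each having a perfect matching, with real costs $c_j$ and real lengths $w_j$ on their edges. We choose a random perfect matching in each graph, described by a point $x_j$ of its perfect matching polytope. The expected lengths $w_1x_1,\dots,w_mx_m$ must satisfy $k$ given linear inequalities, and the expected total cost is to be minimized.

Edmonds' algorithm [10] is linear in the costs, so Theorem 1.4 solves this problem in strongly polynomial time with $k$ and $m$ part of the input. The exponent given by [7, 16, 20] grows with $\min(k,m)$. Theorem 1.2 does not apply directly, as the perfect matching polytope has no extended formulation of polynomial size [21].

The proof uses no comparing subroutine. We number the possible runs of each basic algorithm with $O(q^r)$ indices, so that every nonempty convex set of inputs has a *unique* run of smallest index (Section 2). This gives a column generation rule under which no point of a block is improving in many rounds, whatever the other blocks do (Section 3). On the other hand, a solution better than all those found has an improving component in every round. Comparing the two counts proves the theorems (Section 4).

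Several ingredients are borrowed. The master problem is the inner approximation of Dantzig and Wolfe [9], see also Geoffrion [13]. The final count resembles the analysis of Clarkson's algorithm [5]. Numberings with a unique extreme value in every range are familiar from conflict-free colouring [11]. Claim 3.2 is the known merge-and-halve construction of $\varepsilon$-approximations [2, 3]. Our contribution is the index of a run and the column generation rule built on it.

## 2 Linear Algorithms

We use the model of [16]. Besides its ordinary memory, the machine has a Limited Access Memory (LAM). It may write numbers into the LAM, add two LAM entries, multiply a LAM entry by an ordinary number, and compare two LAM entries. It has no other access to them. A deterministic algorithm is **linear in** $u$ if it receives $u$ in the LAM. Its output may also be in the LAM. Thus each LAM entry is an affine function of $u$, whose coefficients depend only on the outcomes of the earlier comparisons.

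Time means the number of arithmetic and other elementary operations. The time $T$ of a basic algorithm includes reading its LAM input and writing its output, and we assume $2\le q\le T$. Throughout, $r\ge1$ is fixed. Constant factors may depend on $r$, while the constant in an exponent $O(r)$ is absolute. Systems of strict and nonstrict linear inequalities in $\mathbb R^{r+1}$ are tested for solvability in linear time by Megiddo's algorithm [19].

The following notion covers both variables and constraints.

**Definition 2.1.** A **block** consists of a nonempty closed convex set $X$, an explicit affine map $a$ from $\mathbb R^r$ to the space of $X$, and an algorithm $\mathcal A$ linear in $u\in\mathbb R^r$. For every $u$, the algorithm returns either a minimizer of $a(u)z$ over $z\in X$, or a recession direction $z$ of $X$ with $a(u)z<0$, and tells which. It runs in time $O(T)$, including the evaluation of $a(u)$, and makes at most $q$ comparisons in the LAM.

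Fix a block, and let
$$L(u):=\inf\{a(u)z: z\in X\},\qquad P:=\{(u,\theta)\in\mathbb R^{r+1}:\theta\le L(u)\}.$$
The set $P$ is closed and convex. We approximate it from both sides.

Let $X^1:=X$, and let $X^0$ be the recession cone of $X$. A **cut** is an inequality
$$\tau\theta\le a(u)z,\qquad \tau\in\{0,1\},\ z\in X^\tau, \tag{3}$$
in the variables $(u,\theta)$. We store it together with $\tau$ and $z$. For a set $\Gamma$ of cuts, $Q(\Gamma)$ denotes the set of points satisfying them. We always have $P\subseteq Q(\Gamma)$.

A **column** is a vector $(p,1)$ with $p\in P$, or a vector $(w,0)$ where $w$ is a recession direction of $P$. If $G$ is a set of columns and $(p,1)\in\operatorname{cone}G$, then $p\in P$.

We first refine the decision tree of $\mathcal A$ by the usual vertical decomposition, so that its nodes have descriptions of constant size.

**Lemma 2.2.** *There is a rooted tree of depth at most $h:=(2^r-1)q$, whose nodes are nonempty subsets of $\mathbb R^r$, with the following properties.*

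- *The root is $\mathbb R^r$. Every node is the intersection of at most $2r$ open or closed half-spaces.*
- *Every inner node has three children: its intersection with a hyperplane (the **middle** child) and its intersections with the two open sides of that hyperplane.*
- *$\mathcal A$ makes the same decisions for all $u$ in a leaf.*

*Any path from the root to a leaf can be generated step by step in total time $O(T)$, together with the output of $\mathcal A$ on the leaf as an affine function of $u$.*

*Proof.* The only *prism* in $\mathbb R^0$ is $\mathbb R^0$. A prism in $\mathbb R^i$ is a set
$$\{(v,\xi): v\in S,\ \xi=f(v)\}\quad\text{or}\quad\{(v,\xi): v\in S,\ f(v)<\xi<f'(v)\},$$
where the base $S$ is a prism in $\mathbb R^{i-1}$ and $f,f'$ are affine. In the second form we require $f<f'$ on $S$, and allow $f=-\infty$ and $f'=+\infty$. A prism is nonempty and is the intersection of at most $2i$ half-spaces.

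By a *split* we mean a division of a prism into three prisms by a hyperplane. A split of the base induces a split of the prism. We claim that the sign of an affine function $\psi$ can be made constant by at most $2^i-1$ successive splits, whichever part is chosen after each of them.

This is clear for $i=0$. If $\psi$ does not depend on $\xi$, we apply induction to the base. Otherwise $\psi$ is a nonzero multiple of $\xi-\phi(v)$ for an affine $\phi$. With at most $2(2^{i-1}-1)$ splits of the base we make the signs of $\phi-f$ and, in the second form, of $f'-\phi$ constant. Now the sign of $\psi$ is constant, unless the prism has the second form and $f<\phi<f'$ on its base. In that case one more split, along $\xi=\phi(v)$, suffices.

We run $\mathcal A$ with affine functions of $u$ in place of the LAM entries, starting from the prism $\mathbb R^r$. At each comparison we apply the claim to the difference of the compared entries. Each step of $\mathcal A$ takes constant time. □

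For a node $R$ let $\hat R:=R\times\mathbb R$. We say that a set $Y\subseteq\mathbb R^{r+1}$ **meets** $R$ if $Y\cap\hat R\ne\emptyset$.

**Lemma 2.3.** *For a leaf $R$ we can compute in time $O(T)$ a set $\Gamma(R)$ of $O(1)$ cuts and a set $G(R)$ of $O(1)$ columns such that*
$$p\in\hat R\cap Q(\Gamma(R))\ \Longrightarrow\ (p,1)\in\operatorname{cone}G(R). \tag{4}$$

*Proof.* On $R$ the output of $\mathcal A$ is an affine function $z(u)=z_0+Zu\in X^\tau$, with $\tau$ independent of $u$. Write the closure of $R$ as $\operatorname{conv}\{v_i\}+\operatorname{cone}\{w_i\}$ with $O(1)$ generators. Since $X^\tau$ is closed, $z$ maps this closure into $X^\tau$. Hence $z(v_i)\in X^\tau$ and $Zw_i\in X^0$. Let $\Gamma(R)$ consist of the cuts $\tau\theta\le a(u)z(v_i)$ and $0\le a(u)Zw_i$.

Let $(u,\theta)\in\hat R\cap Q(\Gamma(R))$. The vector $z(u)$ is a convex combination of the $z(v_i)$ plus a nonnegative combination of the $Zw_i$, so $\tau\theta\le a(u)z(u)$. For $\tau=0$ this is impossible, and for $\tau=1$ it says that $\theta\le L(u)$. Therefore $\hat R\cap Q(\Gamma(R))\subseteq P$.

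If this set is empty, let $G(R):=\emptyset$. Otherwise its closure is a polyhedron contained in $P$ and given by $O(1)$ inequalities. Its generating points and directions give $G(R)$. □

A middle child has smaller dimension than its parent, so a path contains at most $r$ steps to a middle child. Number the steps of the path to a leaf $R$ by $1,2,\dots$. List the numbers of its middle steps in increasing order, and pad the list with $\infty$ to length $r$. We call this element of $\{1,\dots,h,\infty\}^r$ the **signature** of $R$.

The **index** $\rho(R)$ is the number of elements of $\{1,\dots,h,\infty\}^r$ which are lexicographically smaller than the signature. Thus
$$0\le\rho(R)<M:=(h+1)^r=O(q^r).$$
For $p\in\hat R$ we put $\rho(p):=\rho(R)$. Exponentially many leaves may have the same index. Nevertheless the following holds.

**Lemma 2.4.** *Among the leaves met by a nonempty convex set $Y\subseteq\mathbb R^{r+1}$, exactly one has the smallest index. If $Y$ is given by $s$ strict or nonstrict linear inequalities, this leaf can be found in time $O(T(s+1))$.*

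*Proof.* We descend from the root through nodes met by $Y$. If $Y$ meets the middle child of the current node $R$, we go there. Otherwise the convex set $Y\cap\hat R$ lies on one side of the hyperplane, and we go to the only child met by $Y$. Let $R^*$ be the leaf reached. The descent needs $O(q)$ solvability tests, which gives the time bound.

Let $R'$ be another leaf met by $Y$, and let the two paths separate at step $i$. Then $Y$ meets two children of the same node. So step $i$ is a middle step for $R^*$, and it is not one for $R'$. The signatures have the same entries smaller than $i$. The next entry is $i$ for $R^*$ and is larger for $R'$. Hence $\rho(R^*)<\rho(R')$. □

We denote this leaf by $\operatorname{first}(Y)$, and let $\operatorname{first}(\emptyset)$ be a special symbol. For convex sets the definition gives
$$Y\subseteq Y'\subseteq Y'',\ \operatorname{first}(Y)=\operatorname{first}(Y'')\ \Longrightarrow\ \operatorname{first}(Y')=\operatorname{first}(Y). \tag{5}$$

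The first leaf is determined by a constant number of cuts.

**Lemma 2.5.** *For a convex set $Y$ and a finite set $\Gamma$ of cuts, there is a subset $\Gamma_0\subseteq\Gamma$ of at most $2r(r+1)(r+2)$ cuts with $\operatorname{first}(Y\cap Q(\Gamma_0))=\operatorname{first}(Y\cap Q(\Gamma))$.*

*Proof.* By Helly's theorem in $\mathbb R^{r+1}$, a convex set disjoint from $Q(\Gamma)$ is already disjoint from the solution set of at most $r+2$ of the cuts. This settles the case when $Y_1:=Y\cap Q(\Gamma)$ is empty.

Otherwise, delete the middle steps from the path of the descent for $Y_1$. At most $r+1$ subpaths remain. If one of them leads from $S$ to $S'$, then
$$Y_1\cap\hat S\subseteq\hat S', \tag{6}$$
because $Y_1$ meets only one child at each of its steps. Let $F$ be one of the at most $2r$ half-spaces defining $\hat S'$. The convex set $(Y\cap\hat S)\setminus F$ is disjoint from $Q(\Gamma)$, and we choose at most $r+2$ cuts which show this. Let $\Gamma_0$ consist of the cuts chosen for all subpaths and all $F$.

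The set $Y_0:=Y\cap Q(\Gamma_0)$ satisfies all the inclusions (6) in place of $Y_1$, so its descent follows each subpath. It also takes each middle step between them, since $Y_0\supseteq Y_1$. □

## 3 Replacing the comparing subroutine

We still consider a single block. The rest of the problem is represented by an opponent, who answers each set of columns with a half-space avoiding them. In this section a *half-space* is a set where an affine function is positive; it may be empty or the whole space.

**Theorem 3.1.** *Let $m$ be a positive integer and $W:=2mM$. There is a procedure which works in rounds $t=1,\dots,W$ as follows. In round $t$ it outputs a set $G_t$ of columns, and then receives an arbitrary vector $\omega_t\in\mathbb R^{r+2}$ with $\omega_tg\le0$ for all $g\in G_t$. Let*
$$H_t:=\{p\in\mathbb R^{r+1}:\omega_t\cdot(p,1)>0\}.$$
*After the last round it outputs a set $\Gamma$ of cuts such that every point of $Q(\Gamma)$ lies in $H_t$ for fewer than $W/m$ values of $t$.*

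*The sets $G_t$ and $\Gamma$ have $O(K)$ elements and each round takes time $O(TK^3)$, where $K=O((m\log q)^{8r+8})$.*

*Proof.* A **cell** of a family of half-spaces is a maximal nonempty set of points which lie in the same members of the family. Cells are convex. A family of $s$ half-spaces in $\mathbb R^{r+1}$ has at most $(s+1)^{r+1}$ cells, and they can be listed in time $O((s+1)^{r+3})$ by inserting the half-spaces one by one.

The family $H_1,\dots,H_t$ has too many cells for our time bound, so we keep only a weighted sample of it. Let $\lambda:=\lceil\log_2W\rceil$ and $\gamma:=1/(4m\lambda)$.

**Claim 3.2.** *As the half-spaces arrive, we can maintain a weighted family $\mathcal S_t$ of $O(\gamma^{-4})$ half-spaces, with $\mathcal S_0=\emptyset$, having the following property. Let $s_t(p)$ be the total weight of the members containing $p$, and let $\chi_t$ be the characteristic function of $H_t$. Then there are numbers $\delta_t\ge0$ such that*
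$$|s_t(p)-s_{t-1}(p)-\chi_t(p)|\le\delta_t\ \text{ for all }p,\qquad \sum_{t=1}^W\delta_t\le\frac W{4m}. \tag{7}$$
*An update takes time $O(\gamma^{-3r-10})$.*

*Proof.* Choose an integer $N=O(\gamma^{-3})$ with $\ln\big(2(2N+1)^{r+1}\big)\le\gamma^2N$. We insert $H_t$ with weight 1. Whenever $2N$ members have the same weight $2^j$, we *halve* this group: we form $N$ pairs, keep one member of each pair with weight $2^{j+1}$, and delete the other.

On a cell of the group, the choice in the $i$th pair changes the weight by $2^j\xi_i$, where $\xi_i\in\{0,\pm1\}$ depends on the cell. The opposite choice reverses $\xi_i$ on every cell. We choose in the order $i=1,\dots,N$ so that
$$\Phi_i:=\sum_{\text{cells}}\Big(\prod_{i'\le i}(1+\gamma\xi_{i'})+\prod_{i'\le i}(1-\gamma\xi_{i'})\Big)$$
does not increase. This is possible because the two possible values of $\Phi_i$ have average $\Phi_{i-1}$.

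At the end each product is at most $\Phi_0\le2(2N+1)^{r+1}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\gamma|\sum_i\xi_i|-\gamma^2N\le\gamma^2N$ on every cell. Thus a halving changes the weight at any point by at most $\gamma\cdot2N2^j$, which is $\gamma$ times the total weight of the group.

Halving preserves total weight. So for each $j$, the members of weight $2^j$ ever created have total weight at most $W$, and halvings occur only for $j<\lambda$. Hence all the changes add up to at most $\gamma\lambda W=W/(4m)$.

After an update there are fewer than $2N$ members of each weight, so $|\mathcal S_t|\le2N(\lambda+1)=O(\gamma^{-4})$. An update makes at most $\lambda$ halvings, each in time $O(N^{r+3})$. □

Let $K=\Theta(\gamma^{-4r-4})$ be a bound on both the size and the number of cells of every $\mathcal S_t$. Since $1/\gamma=O((m\log q)^2)$, it has the stated order.

We also maintain a set $\Gamma_t$ of cuts, starting with $\Gamma_0=\emptyset$. Round $t$ consists of the following steps.

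1. For each cell $Y$ of $\mathcal S_{t-1}$, compute $R_Y:=\operatorname{first}(Y\cap Q(\Gamma_{t-1}))$. Call $Y$ *live* if $Y\cap Q(\Gamma_{t-1})\ne\emptyset$.
2. Call a set $\Gamma'\subseteq\Gamma_{t-1}$ *sufficient* if $\operatorname{first}(Y\cap Q(\Gamma'))=R_Y$ for every cell $Y$, live or not. Go through the cuts of $\Gamma_{t-1}$, and delete each one whose deletion leaves a sufficient set. Let $\Gamma'$ be the result.
3. Put
$$\Gamma_t:=\Gamma'\cup\bigcup_{Y\text{ live}}\Gamma(R_Y),\qquad G_t:=\bigcup_{Y\text{ live}}G(R_Y).$$
4. Output $G_t$, receive $\omega_t$, and compute $\mathcal S_t$.

The final output is $\Gamma:=\Gamma_W$. Let $\Delta_t:=\delta_1+\dots+\delta_t$.

**Claim 3.3.** *For every $t$ and every $p\in Q(\Gamma_t)$ we have $s_t(p)\le\rho(p)+\Delta_t$.*

*Proof.* The claim holds for $t=0$. Let $t\ge1$ and $p\in Q(\Gamma_t)$, and let $Y$ be the cell of $\mathcal S_{t-1}$ containing $p$. Then $p\in Y\cap Q(\Gamma')$. As $\Gamma'$ is sufficient, $Y$ is live and $R_Y=\operatorname{first}(Y\cap Q(\Gamma'))$.

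By the definition of $R_Y$ there is a point $p'\in Y\cap Q(\Gamma_{t-1})\cap\hat R_Y$. The function $s_{t-1}$ is constant on $Y$, so the induction hypothesis for $p'$ gives
$$s_{t-1}(p)=s_{t-1}(p')\le\rho(R_Y)+\Delta_{t-1}.$$
There are two cases.

- If $p\in\hat R_Y$, then $\rho(p)=\rho(R_Y)$. Since $p$ satisfies $\Gamma(R_Y)$, (4) gives $(p,1)\in\operatorname{cone}G_t$. Hence $\chi_t(p)=0$.
- If $p\notin\hat R_Y$, then $\rho(p)\ge\rho(R_Y)+1$ by Lemma 2.4, applied to $Y\cap Q(\Gamma')$.

In both cases $s_{t-1}(p)+\chi_t(p)\le\rho(p)+\Delta_{t-1}$. The claim follows from (7). □

For $p\in Q(\Gamma_W)$, summing (7) and using Claim 3.3 gives
$$\sum_{t=1}^W\chi_t(p)\le s_W(p)+\Delta_W\le\rho(p)+2\Delta_W<M+\frac W{2m}=\frac Wm.$$

It remains to bound the sizes and the time. By (5), a subset of $\Gamma_{t-1}$ containing a sufficient set is sufficient. So the set $\Gamma'$ of Step 2 is inclusionwise minimal. Applying Lemma 2.5 to $\Gamma'$ and to each cell, we get a sufficient subset of $\Gamma'$ with $O(K)$ elements. By minimality this subset is $\Gamma'$. Thus $|\Gamma_t|$ and $|G_t|$ are $O(K)$, with a constant independent of $t$.

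A round therefore computes $O(K^2)$ first leaves, each in time $O(TK)$. Listing the cells, Step 3 and the update of $\mathcal S_t$ also fit within $O(TK^3)$. □

## 4 Eliminating the additional variables

Consider the following more general problem. We are given $m$ blocks $(X_j,a_j,\mathcal A_j)$ with the corresponding $L_j$ and $P_j$, matrices $V_j\in\mathbb R^{r\times k}$, and the polyhedron $\mathcal R:=\{y\in\mathbb R^k: Dy\le e\}$ with $l$ inequalities. We want
$$\nu^*:=\sup\Big\{dy+\sum_{j=1}^mL_j(V_jy):\ y\in\mathcal R\Big\}\in[-\infty,+\infty]. \tag{8}$$
Let $n=k+l+m$, and let $K$ be as in Theorem 3.1.

**Theorem 4.1.** *For fixed $r$, the value $\nu^*$ can be computed in time $O(Tq^r(n\log q)^{O(r)})$ plus the time of solving $O(mq^r)$ explicit linear programs, each with $O(n+mK)$ variables and constraints. If $\nu^*$ is finite, we also obtain a maximizer $y^*$, points $z_j^*\in X_j$ and a vector $\pi^*\ge0$ such that*
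$$dy+\sum_ja_j(V_jy)z_j^*+\pi^*(e-Dy)=\nu^*\qquad\text{for all }y\in\mathbb R^k. \tag{9}$$

*Proof.* We run the procedure of Theorem 3.1 for all the blocks simultaneously. In round $t$ they output column sets $G_{1,t},\dots,G_{m,t}$, and we solve the *master problem*

$$\nu_t:=\sup\ dy+\sum_j\theta_j \tag{10a}$$

$$Dy\le e \tag{10b}$$

$$(V_jy,\theta_j,1)=\sum_{g\in G_{j,t}}\alpha_{j,g}\,g,\quad\alpha_{j,g}\ge0\qquad(j=1,\dots,m). \tag{10c}$$

By (10c) we have $(V_jy,\theta_j)\in P_j$, so $\nu_t\le\nu^*$. If $\nu_t=+\infty$, we stop.

Otherwise, let $\pi\ge0$ and $\omega_{j,t}$ be the multipliers of (10b) and of the equations (10c) in an optimal dual solution, or in a Farkas certificate if $\nu_t=-\infty$. They satisfy $\omega_{j,t}\,g\le0$ for $g\in G_{j,t}$. Moreover, the affine function
$$\pi(Dy-e)+\sum_j\omega_{j,t}\cdot(V_jy,\theta_j,1)$$
of $(y,\theta)$ equals $dy+\sum_j\theta_j-\nu_t$ in the first case, and is a positive constant in the second. Let $H_{j,t}$ be the half-space defined by $\omega_{j,t}$. In both cases we get
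$$y\in\mathcal R,\ \ dy+\sum_j\theta_j>\nu_t\quad\Longrightarrow\quad(V_jy,\theta_j)\in H_{j,t}\ \text{ for some }j. \tag{11}$$
We give $\omega_{j,t}$ to the procedure of the $j$th block.

After $W$ rounds the procedures output sets of cuts $\Gamma^1,\dots,\Gamma^m$, and we solve one more program,
$$\bar\nu:=\sup\Big\{dy+\sum_j\theta_j:\ y\in\mathcal R,\ (V_jy,\theta_j)\in Q(\Gamma^j)\text{ for all }j\Big\}. \tag{12}$$

**Claim 4.2.** $\max_t\nu_t=\nu^*=\bar\nu$.

*Proof.* We have $\max_t\nu_t\le\nu^*\le\bar\nu$, since $P_j\subseteq Q(\Gamma^j)$. Suppose that a feasible solution $(y,\theta)$ of (12) has value greater than every $\nu_t$. By (11), there are at least $W$ pairs $(j,t)$ with $(V_jy,\theta_j)\in H_{j,t}$. By Theorem 3.1, each of the $m$ values of $j$ occurs in fewer than $W/m$ such pairs. This is a contradiction. □

This determines $\nu^*$. If it is finite, an optimal solution of the best master problem gives $y^*$.

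To get (9), take an optimal dual solution of (12). Let $\pi^*$ be the multiplier of $Dy\le e$, and let $\mu_{j,i}\ge0$ be the multiplier of the $i$th cut $(\tau_{j,i},z_{j,i})$ of $\Gamma^j$. Then, identically in $y$ and $\theta$,
$$dy+\sum_j\theta_j-\nu^*=\pi^*(Dy-e)+\sum_{j,i}\mu_{j,i}\big(\tau_{j,i}\theta_j-a_j(V_jy)z_{j,i}\big).$$
The coefficient of $\theta_j$ shows that $\sum_i\mu_{j,i}\tau_{j,i}=1$. So $z_j^*:=\sum_i\mu_{j,i}z_{j,i}$ is a convex combination of points of $X_j$ plus a recession direction, and it lies in $X_j$. Cancelling the $\theta_j$ gives (9).

Finally, we solve at most $W+1=O(mq^r)$ programs of the stated size. The $m$ procedures take time $O(mWTK^3)$ in total. This, and the time of writing down the programs, is $O(Tq^r(n\log q)^{O(r)})$. □

By Theorem 1.2, each explicit program is solved in time $O((n\log q)^{O(r)})$. So the total time is $O(Tq^r(n\log q)^{O(r)})$.

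If $n$ is fixed, then (12), the dual of (10a)–(10c) and its Farkas system have a bounded number of variables. In that case Megiddo's algorithm [19], in the version of [22] which also gives dual solutions, can replace Theorem 1.2.

*Proof of Theorem 1.3.* The matrix $B_j$ has at most $T$ rows. In time $O(Tk)$, Gaussian elimination gives $B_j=U_jV_j$ with $V_j\in\mathbb R^{r\times k}$. Let
$$X_j:=\{z\ge0: zA_j\ge c_j\},\qquad a_j(u):=b_j-U_ju.$$
The set $X_j$ is nonempty, because the basic algorithm must return a dual solution for $b=0$. For $b=a_j(u)$, an optimal dual solution minimizes $a_j(u)z$ over $X_j$, and a Farkas certificate is a recession direction with $a_j(u)z<0$. So we have a block.

By duality, $L_j(V_jy)$ is the optimum of the $j$th basic problem with right-hand side $b_j-B_jy$. Hence $\nu^*$ is the optimum of (1a)–(1c), with $-\infty$ meaning infeasible and $+\infty$ unbounded.

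If $\nu^*$ is finite, we get the optimal $x_j$ by running the basic algorithms on $b_j-B_jy^*$. Identity (9) says that
$$\sum_jz_j^*B_j+\pi^*D=d,\qquad\sum_jz_j^*b_j+\pi^*e=\nu^*.$$
So $z_1^*,\dots,z_m^*,\pi^*$ is an optimal dual solution. □

*Proof of Theorem 1.4.* Factorizing $C_j$, we find a matrix $V_j\in\mathbb R^{r\times k}$ and an affine map $a_j$ with $a_j(V_jy)=c_j+yC_j$. Together with $X_j$ and the given algorithm, this is a block. Take $d:=-b$, $D:=-I$ and $e:=0$. Then (8) is the Lagrangian dual of (2), so every feasible solution of (2) costs at least $\nu^*$.

If $\nu^*$ is finite, (9) gives $\sum_jC_jz_j^*+\pi^*=b$ and $\sum_jc_jz_j^*=\nu^*$. So $x_j:=z_j^*$ is optimal.

If $\nu^*=+\infty$, then (2) is infeasible. If $\nu^*=-\infty$, then by duality (2) is infeasible or unbounded. We decide which by repeating the computation with all $c_j=0$, for which $\nu^*\ge0$. □

The optimization theorem of [20] for separation algorithms extends in the same way.

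**Corollary 4.3.** *Let $r$ be fixed, and let $F_1,\dots,F_m\subseteq\mathbb R^r$ be closed convex sets. Suppose that for each $j$ an algorithm linear in $u$ either confirms $u\in F_j$ or returns a linear inequality valid for $F_j$ and violated by $u$, in time $T$ and with at most $q$ comparisons. Then $\max\{dy: Dy\le e,\ V_jy\in F_j\text{ for all }j\}$ can be solved in time $O(Tq^r(n\log q)^{O(r)})$.*

*Proof.* Let $a_j(u):=(u,1)$, and let $X_j$ be the closed convex cone of vectors $z$ with $a_j(u)z\ge0$ for all $u\in F_j$. For $u\in F_j$ the vector $z=0$ is a minimizer. For other $u$, the violated inequality is a recession direction with $a_j(u)z<0$. So we have a block with $L_j=0$ on $F_j$ and $L_j=-\infty$ elsewhere, and Theorems 4.1 and 1.2 apply. □

We close with the size of the numbers. Suppose that the input is rational, and that the ordinary numbers and the coefficients of the LAM entries have polynomial size in every run of the basic algorithms. The nodes of the tree and the sets $\Gamma(R)$ and $G(R)$ are then also of polynomial size. Indeed, they come from these coefficients by scalar products, at most $r$ levels of elimination, and determinants of bounded order.

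The vectors $\omega_{j,t}$ come from explicit programs with these data. They influence which leaves are visited later, but they do not enter any column or cut. Thus the sizes do not accumulate over the rounds. Under this assumption, for fixed $r$ and with $T$ polynomial in the number of input entries, the algorithms are strongly polynomial in the usual sense.
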